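\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\def\EB{{\mathbb E}}\def\PB{{\mathbb P}}\def\RB{{\mathbb R}}
\def\AM{{\mathcal A}}\def\FM{{\mathcal F}}\def\OM{{\mathcal O}}
\def\RM{{\mathcal R}}\def\SM{{\mathcal S}}\def\TM{{\mathcal T}}
\def\VM{{\mathcal V}}\def\1{{\bf 1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Analysis of Robust Q-Learning without Model Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized robust Markov decision processes (MDPs) can be learned in
$\OM(|\SM||\AM|)$ memory by coupling Q-learning with stochastic gradient steps
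on a dual variable. Yang, Wang, Kozuno, Jordan and Zhang gave two finite-sample
guarantees for this method, one with a generative model and one with Markovian
data. We give short, self-contained proofs of both. With a generative model, we
recover their explicit bound without any concentration inequality for the dual
iterates. With Markovian data, one elementary upcrossing lemma, applied twice,
replaces their Poisson equation analysis and improves the rate from
$\widetilde\OM(T^{-1/3})$ to $\widetilde\OM(T^{-1/2})$ at the same step sizes.
In both settings the value estimates are clipped to their natural range. The
original Markovian analysis takes this range for granted, and we show that the
iterates can diverge if it is not enforced.
\end{abstract}

\section{Introduction}

A policy trained in one environment is often used in a slightly different one.
Robust MDPs \citep{iyengar,nilim} model this by letting an adversary perturb the
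transition probabilities. The resulting Bellman operator is nonlinear in the
nominal transition law, so a single transition does not give an unbiased
estimate of it.

\citet{yang} charge the adversary an $f$-divergence penalty. The Bellman update
then becomes the maximum of an expectation over one scalar, which can be learned
together with the Q-function. Their main results bound the error of this method
with a generative model (their Theorem~4.2) and along a single trajectory (their
Theorem~5.1). The first proof needs concentration of the last iterate of
stochastic gradient ascent. The second splits the dual error into six sums and
the Q-learning noise into three, and it treats the Markovian terms through a
Poisson equation. This suggests a question:
\begin{quote}
\textit{Do these guarantees follow directly from the contraction of the Bellman
operator and the concavity of the dual objective?}
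\end{quote}
We show that they do.

\paragraph*{Contributions.}
In Section~\ref{sec:gen} we prove the generative bound. The simplification is to
condition on the past \emph{before} each inner loop instead of after it. The
randomness of the inner loop then becomes part of the bounded martingale noise,
at no cost, and only the expected optimization error of a single state-action
pair remains to be estimated.

In Section~\ref{sec:markov} we prove the Markovian bound. We look at the first
time an error leaves a shrinking envelope, and at the final climb of the
coordinate responsible. During this climb every visit pushes the coordinate back
on average. Hence either the visits were too few or a martingale was too large.
The mixing of the chain is used only to count visits with deterministic weights,
so we never have to decouple the chain from the iterates. The same lemma handles
the dual variable and the Q-function. It gives the rate
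$\widetilde\OM(T^{-1/2})$, which \citet{yang} left as a goal for an averaged
version of their algorithm.

\paragraph*{Related Work.}
The formulation and algorithms are those of \citet{yang}, as is the use of a
Lipschitz dual maximizer and a quadratic bound on the dual error.
\citet{chandak25} analyze general two-time-scale contractions with Moreau
envelopes and Poisson equations, obtaining mean-square error $\OM(T^{-2/3})$.
\citet{singh} treat projected recursions with Poisson equations and the Skorokhod
map. The rate $\widetilde\OM(T^{-1/2})$ is known for other algorithms, under
total variation uncertainty \citep{jiao} and for exponential utility
\citep{naskar}.

Several of our devices are borrowed. Lemma~\ref{lem:sga} is the suffix averaging
argument of \citet{shamir}, weighted by step sizes as in \citet{lin} and
\citet{yang}. Subtracting an averaged noise sequence goes back to
\citet{tsitsiklis} and \citet{wainwright}; we use the compact form of
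\citet{bravo} and \citet{chandak26}. Crossing and last-exit arguments are
classical for scalar processes with a drift \citep{blum,pemantle}. For ordinary
Q-learning, visit counts are used by \citet{li}, comparison envelopes at a
constant step size by \citet{peng}, and residue classes modulo a mixing time by
\citet{qu}. None of these results is assumed below.

Section~\ref{sec:pre} fixes the setting, Sections~\ref{sec:gen}
and~\ref{sec:markov} state the results, and Section~\ref{sec:conc} concludes.
Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Consider a finite MDP $\langle\SM,\AM,P^*,R,\gamma\rangle$ with
$\gamma\in[0,1)$. Observed rewards lie in $[0,1]$ and have mean $R$. We write
$i=(s,a)$ for a state-action pair, and set $N=|\SM||\AM|$, $H=(1-\gamma)^{-1}$
and $\VM=[0,H]^{\SM}$. The norm $\|\cdot\|$ is the maximum norm, and $\Pi$
denotes projection onto an interval.

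We use two textbook facts \citep[Lemma~2.2 and Section~2.5]{blm}. Hoeffding's
lemma states that $|Z|\le c$ implies
$\EB e^{\theta(Z-\EB Z)}\le e^{\theta^2c^2/2}$ for all $\theta\in\RB$; we apply it
conditionally. The maximal inequality states that if
$\EB e^{\theta Z_i}\le e^{\theta^2c^2/2}$ for all $\theta\in\RB$ and $i\le N$, then
$\EB\max_i|Z_i|\le c\sqrt{2\ln 2N}$.

\paragraph*{Distributionally Robust Optimization.}
Let $\lambda>0$, and let $f$ be convex, differentiable on $(0,\infty)$ and
infinite on $(-\infty,0)$, with $f(1)=0$. Its conjugate $f^*$ is convex and
nondecreasing. Define
\[
J(\eta,V;s')=\eta-\lambda f^*\Big(\frac{\eta-V(s')}{\lambda}\Big),\quad
J_i(\eta,V)=\EB_{s'\sim P^*(\cdot|i)}J(\eta,V;s'),\quad
\RM_i(V)=\sup_{\eta\in\RB}J_i(\eta,V).
\]
Here $\RM_i(V)$ is the dual form of
$\inf_P\{\EB_PV+\lambda D_f(P\|P^*(\cdot|i))\}$; we work with the dual form only.
Both $J$ and $J_i$ are concave in $\eta$, and $J'$, $J_i'$ denote their
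derivatives in $\eta$. Throughout we make Assumptions~4.1--4.3 of \citet{yang},
in whose notation $L=1/(\lambda\sigma)$.

\begin{asmp}\label{as:dual}
There are a compact interval $\Theta$ of length $D$ and constants $L>0$ and
$C_M\ge H$ such that, for all $i$ and all $V\in\VM$, the maximizer
$\eta_i^*(V)$ of $J_i(\cdot,V)$ over $\RB$ lies in $\Theta$, the derivative
$J_i'(\cdot,V)$ exists and is $L$-Lipschitz on $\Theta$, and
$|J(\eta,V;s')|\le C_M$ for $\eta\in\Theta$ and $s'\in\SM$.
\end{asmp}

A sampled objective is itself a population objective, since
$J(\eta,V;s')=J_i(\eta,V(s')\1)$. Its derivative is therefore $L$-Lipschitz on
$\Theta$ and vanishes at a point of $\Theta$. Writing
$e_i(\eta,V)=\RM_i(V)-J_i(\eta,V)$ for the optimization error, we have for
$\eta\in\Theta$ and $V\in\VM$
\begin{equation}\label{eq:smooth}
|J'(\eta,V;s')|\le C_g:=L(D+H),\qquad
0\le e_i(\eta,V)\le \tfrac L2\big(\eta-\eta_i^*(V)\big)^2 .
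\end{equation}

\paragraph*{Robust Markov Decision Processes.}
The map $\RM_i$ is monotone, commutes with adding constants, and has
$\RM_i(0)=\lambda f^{**}(1)=0$. In particular it is $1$-Lipschitz. Hence the
robust Bellman operator $\TM Q(i)=R(i)+\gamma\RM_i(\max_aQ(\cdot,a))$ is a
$\gamma$-contraction of $[0,H]^N$. Its fixed point $Q^*$ is the optimal robust
Q-function. Given an estimate $Q_t$, put
\[
\Delta_t=Q_t-Q^*,\qquad V_t=\Pi_{[0,H]}\max_aQ_t(\cdot,a).
\]
Maximizing and clipping are nonexpansive, so the equation $Q^*=\TM Q^*$ gives
\begin{equation}\label{eq:bellman}
|R(i)+\gamma J_i(\eta,V_t)-Q^*(i)|\le\gamma\|\Delta_t\|+e_i(\eta,V_t)
\qquad(\eta\in\Theta).
\end{equation}

\section{Results with a Generative Model}\label{sec:gen}

\subsection{Estimating $\TM Q$}

Fix $i$ and $V\in\VM$. From any $\eta_1\in\Theta$, run projected stochastic
gradient ascent with fresh samples $s_k'\sim P^*(\cdot|i)$:
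\begin{equation}\label{eq:sga}
\eta_{k+1}=\Pi_\Theta\big(\eta_k+\alpha_kJ'(\eta_k,V;s'_k)\big),\qquad
\alpha_k=\frac{D}{C_g\sqrt k}.
\end{equation}
\citet{yang} include a step at $k=0$. Whatever size is assigned to that step, it
produces a point $\eta_1\in\Theta$, so their version is covered.

\begin{lem}\label{lem:sga}
For every $n\ge1$, we have $\EB\, e_i(\eta_n,V)\le DC_g(2+\ln n)/\sqrt n$.
\end{lem}

\subsection{Learning $Q^*$}

Algorithm~1 of \citet{yang} starts from $Q_0=H\1$. In round $t$ it runs
\eqref{eq:sga} with $V=V_t$ for each $i$, up to the iterate $\eta_{t,T'}(i)$. It
then draws a fresh reward $r_t(i)$ and next state $s_t'(i)$, and sets
\begin{equation}\label{eq:alg1}
Y_t(i)=r_t(i)+\gamma J\big(\eta_{t,T'}(i),V_t;s'_t(i)\big),\qquad
Q_{t+1}=(1-\beta_t)Q_t+\beta_tY_t .
\end{equation}

\paragraph*{Error Decomposition.}
Let $\bar Y_t$ be the conditional mean of $Y_t$ given rounds $0,\dots,t-1$, so
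that the inner loop of round $t$ is averaged out. Applying \eqref{eq:bellman}
and Lemma~\ref{lem:sga} to each coordinate separately gives, almost surely,
\begin{equation}\label{eq:bias}
\|\bar Y_t-Q^*\|\le\gamma\|\Delta_t\|+\varepsilon_{\rm opt},\qquad
\varepsilon_{\rm opt}:=\frac{DC_g(2+\ln T')}{\sqrt{T'}}.
\end{equation}
The remainder $Y_t-\bar Y_t$ is a martingale difference, and
$\|Y_t\|\le1+\gamma C_M$ regardless of what the inner loop returns. What is left
is ordinary Q-learning with a small bias, and its error recursion telescopes.

\begin{thm}\label{thm:gen}
Let Assumption~\ref{as:dual} hold, let $\beta_t=1/(1+(1-\gamma)(t+1))$, and put
$C_N=2(1+\gamma C_M)\sqrt{2\ln2N}$. For all $T,T'\ge1$, the iterates
\eqref{eq:alg1} satisfy
\[
\EB\|\Delta_T\|\le\frac{\|\Delta_0\|}{1+(1-\gamma)T}
+\frac{C_N}{\sqrt{(1-\gamma)^3T}}
+\frac{DC_g(2+\ln T')}{(1-\gamma)\sqrt{T'}}
+\frac{C_N}{2\sqrt{1+(1-\gamma)T}}.
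\]
Consequently
$\widetilde\OM\big(ND^2C_N^2C_g^2\,\varepsilon^{-4}(1-\gamma)^{-5}\big)$ samples
suffice for expected error $\varepsilon$.
\end{thm}

\paragraph*{Discussion.}
This is Theorem~4.2 of \citet{yang}, with the second and fourth terms halved.
Their argument bounds the expected maximum of the optimization errors over $i$.
That requires concentration and introduces a factor $4\sqrt{2\ln N}+1$ which
their stated bound omits. In \eqref{eq:bias} the maximum is outside the
expectation, so the factor never arises.

\section{Results with Markovian Data}\label{sec:markov}

We now observe one trajectory $\xi_t=(s_t,a_t)$ of a fixed behavior policy, with
rewards $r_t$. Let $\FM_t$ be generated by $\xi_0,\dots,\xi_t$ and
$r_0,\dots,r_{t-1}$, and let $I_t(i)$ be the indicator of $\xi_t=i$. Starting
from $Q_0=H\1$ and $\eta_0\in\Theta^N$, only the visited coordinate is updated:
\begin{equation}\label{eq:alg2}
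\begin{aligned}
Q_{t+1}(\xi_t)&=(1-\beta_t)Q_t(\xi_t)+\beta_tY_t,\qquad
Y_t=r_t+\gamma J(\eta_t(\xi_t),V_t;s_{t+1}),\\
\eta_{t+1}(\xi_t)&=\Pi_\Theta\big(\eta_t(\xi_t)+\alpha_tJ'(\eta_t(\xi_t),V_t;s_{t+1})\big).
\end{aligned}
\end{equation}
This is Algorithm~2 of \citet{yang}, with $V_t$ clipped as in their Algorithm~1.
The discussion below explains why the clipping is needed. We add their
Assumptions~5.1 and~5.2.

\begin{asmp}\label{as:mix}
The chain $(\xi_t)$ has a stationary law $d_\pi$ with $d:=\min_id_\pi(i)>0$.
From every starting pair and for all $t\ge0$, the law of $\xi_t$ is within
$M\rho^t$ of $d_\pi$ in total variation, where $\rho\in(0,1)$.
\end{asmp}

\begin{asmp}\label{as:curv}
There is $\kappa>0$ such that
$J_i'(\eta,V)(\eta-\eta_i^*(V))\le-\kappa(\eta-\eta_i^*(V))^2$ for all $i$,
$V\in\VM$ and $\eta\in\Theta$.
\end{asmp}

Let $m$ be the least positive integer with $M\rho^m\le d/10$. Then
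\begin{equation}\label{eq:visit}
\PB(\xi_{t+m}=i\mid\FM_t)\ge0.9\,d\qquad\text{for all $i$ and $t$.}
\end{equation}
We allow any deterministic step sizes with
\begin{equation}\label{eq:steps}
0\le\frac1{\kappa\alpha_t}-d(t+1)^{2/3}\le1,\qquad
0\le\frac1{\beta_t}-(1-\gamma)d(t+1)\le1 .
\end{equation}
\citet{yang} take $1/\alpha_t=\kappa d(t+\lceil(d_{\max}/d)^{3/2}\rceil)^{2/3}$
and $1/\beta_t=(1-\gamma)d(t+\lceil Hd_{\max}/d\rceil)$, where
$d_{\max}=\max_id_\pi(i)$. These satisfy \eqref{eq:steps}, because $x^{2/3}$ is
subadditive and $d_{\max}\le1$. They still do if $\beta_t$ is capped at $1$.
Since $|Y_t|\le1+\gamma C_M\le C_M$, induction gives
\[
\|Q_t\|\le B:=C_M\prod_{k\ge0}\max\{1,2\beta_k-1\}.
\]
Only finitely many factors differ from $1$, and $B=C_M$ if all $\beta_k\le1$.

\paragraph*{An Upcrossing Lemma.}
Fix $T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\ln(3NT^2/\delta)\ge1$. The
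next lemma concerns an error $x_t$ that is updated asynchronously by a noisy
$(1-h)$-contraction. The parameter $b$ allows a bias, and $v$ allows a moving
target.

\begin{lem}\label{lem:cross}
Let $q,h\in(0,1]$, $A,G>0$ and $b,v\ge0$. Put $c_t=(t+1)^{-q}$, and let
$\omega_t$ be deterministic with $0\le1/\omega_t-hd/c_t\le1$. Suppose that
$x_t\in\RB^N$ is $\FM_t$-measurable, $g_t\in\RB$ is $\FM_{t+1}$-measurable,
$\|x_t\|\le A$, $|g_t|\le G$, and
\begin{equation}\label{eq:rec}
|x_{t+1}(i)|\le|x_t(i)+\omega_tI_t(i)g_t|+vc_t^{3/2}\qquad\text{for all $i$ and $t$.}
\end{equation}
Let $K=100\big[(A\sqrt m+G/h)\sqrt{\Lambda/(hd)}+b/h+v\big]$. Outside an event of
probability at most $\delta/2$, every path that satisfies
\begin{equation}\label{eq:drift}
\sgn(x_t(\xi_t))\,\EB[g_t\mid\FM_t]\le-|x_t(\xi_t)|+(1-h)\|x_t\|+b\sqrt{c_t}
\qquad\text{for all }t<T
\end{equation}
also satisfies $\|x_t\|\le K\sqrt{c_t}$ for all $t\le T$.
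\end{lem}

\paragraph*{Controlling Both Errors.}
The target of the dual iterate moves no faster than the value estimate.

\begin{lem}\label{lem:lip}
For all $i$ and all $U,V\in\VM$, we have $|\eta_i^*(U)-\eta_i^*(V)|\le\|U-V\|$.
\end{lem}

Lemma~\ref{lem:cross} with $(q,h)=(2/3,1)$ then bounds $\eta_t-\eta^*(V_t)$ at
the scale $t^{-1/3}$. By \eqref{eq:smooth}, the resulting bias in the Q-update
has the scale $t^{-2/3}\le t^{-1/2}$. A second application, with
$(q,h)=(1,1-\gamma)$, gives the theorem.

\begin{thm}\label{thm:markov}
Let Assumptions~\ref{as:dual}, \ref{as:mix} and~\ref{as:curv} and condition
\eqref{eq:steps} hold, and put
\[
K_\eta=100\bigg[\Big(D\sqrt m+\frac{C_g}\kappa\Big)\sqrt{\frac\Lambda d}+\frac{2BH}d\bigg],
\qquad
K_Q=200B(\sqrt m+H)\sqrt{\frac{H\Lambda}d}+50HLK_\eta^2 .
\]
With probability at least $1-\delta$, the iterates \eqref{eq:alg2} satisfy
$\|\Delta_t\|\le K_Q/\sqrt{t+1}$ for all $t\le T$. Taking $\delta=1/(T+1)$ gives
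\[
\EB\|\Delta_T\|\le\frac{2K_Q}{\sqrt{T+1}}.
\]
\end{thm}

Theorem~5.1 of \citet{yang} asserts that, up to logarithms and terms that decay
faster in $T$,
\begin{equation}\label{eq:old}
\EB\|\Delta_T\|\le\widetilde\OM\bigg(\frac{LH^2\Phi_1}{d\,(T+1)^{1/3}}\bigg),
\end{equation}
where, with $\tau=M/(1-\rho)$,
\[
\Phi_1=\frac{3D\tau(\kappa D+2C_g+2d\sqrt{\ln2N})}{\kappa d^2}
+\frac{12C_g(\kappa dD\sqrt{\ln2N}+C_g)}{\kappa^2d^2}+\frac{12C_M^2H^2}{d^2}.
\]
At their step sizes Theorem~\ref{thm:markov} gives $\OM(\ln T/\sqrt T)$, so
\eqref{eq:old} follows. Their proof also uses $\|Q_t\|\le C_M$, which is ensured
by capping $\beta_t$ at $1$. With that cap, no terms need to be discarded and the
dependence on the parameters improves as well.

\begin{cor}\label{cor:compare}
If in addition $N\ge2$ and all $\beta_t\le1$, then
$\EB\|\Delta_T\|\le\widetilde\OM\big(LH^{3/2}\Phi_1/\sqrt{T+1}\big)$ for every
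$T\ge1$, where $\widetilde\OM$ hides only absolute constants and logarithmic
factors.
\end{cor}

As an example, take $f(x)=(x-1)^2$, $\lambda=H$ and $\Theta=[0,H]$. Then
$J(\eta,V;s')=V(s')-(\eta-V(s'))^2/(4H)$ on $\Theta\times\VM$, so
$L=\kappa=1/(2H)$, $D=C_M=H$ and $C_g=1$. With $\beta_t\le1$, the expected error
is $\widetilde\OM\big((mH^2/d+H^4/d^2)/\sqrt T\big)$.

\paragraph*{Discussion.}
The assumptions concern only $V\in\VM$, and the proof of \citet{yang} applies
them to $V_t$, although their Algorithm~2 is printed without clipping. The
unclipped iteration can diverge. Take one state and one action, $R=0$,
$\gamma=1/2$, $f(x)=(x-1)^2$, $\lambda=1/8$, $\Theta=[-1/4,17/4]$ and
$\eta_0=17/4$. All the assumptions hold, their step size is $\beta_t=2/(t+2)$,
and $J(\eta,V)=\eta+\frac18-2(\eta+\frac14-V)_+^2$. The first update gives
$Q_1<-4$. For $V\le-4$ we have $J\le-2V^2$ on $\Theta$. Hence
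$Q_{t+1}\le Q_t-\beta_t(Q_t^2+Q_t)\le Q_t-12\beta_t$ for $t\ge1$, and
$Q_t\to-\infty$.

\section{Concluding Remarks}\label{sec:conc}

Both guarantees rest on inequality \eqref{eq:bellman}. With a generative model,
its error term is needed only in expectation, one coordinate at a time. With
Markovian data, the error term and the Q-function are controlled by the same
upcrossing lemma. We have not optimized the numerical constants, and we do not
claim that the dependence on $H$ or $d$ is sharp.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs of Section~\ref{sec:gen}}

\begin{proof}[Proof of Lemma~\ref{lem:sga}]
Write $e(\eta)=e_i(\eta,V)\ge0$. Let $z\in\Theta$ be determined by
$\eta_1,\dots,\eta_j$. For $k\ge j$, nonexpansiveness of $\Pi_\Theta$, concavity
and \eqref{eq:smooth} give
\[
\EB(\eta_{k+1}-z)^2\le\EB(\eta_k-z)^2-2\alpha_k\EB[e(\eta_k)-e(z)]+D^2/k .
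\]
Let $u_k=\alpha_k\EB e(\eta_k)-D^2/(2k)$, and let $S_j$ be the average of
$u_j,\dots,u_n$. Sum the display over $j\le k\le n$. The choice $j=1$,
$z=\eta_i^*(V)$ gives $S_1\le D^2/(2n)$. Since $\alpha_k\le\alpha_j$, the choice
$z=\eta_j$ gives $S_j\le\alpha_j\EB e(\eta_j)=u_j+D^2/(2j)$. As
$S_{j+1}-S_j=(S_j-u_j)/(n-j)$, we obtain
\[
\alpha_n\EB e(\eta_n)=S_n+\frac{D^2}{2n}
\le\frac{D^2}n+\sum_{j=1}^{n-1}\frac{D^2}{2j(n-j)}
=\frac{D^2}n\Big(1+\sum_{j=1}^{n-1}\frac1j\Big)\le\frac{D^2(2+\ln n)}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $w_t=1+t/H$, so that $\beta_t=1/w_{t+1}$ and
$1-\beta_t=(w_t-\gamma)/w_{t+1}$. Define $W_0=0$ and
$W_{t+1}=(1-\beta_t)W_t+\beta_t(Y_t-\bar Y_t)$, and let $u_t=\|\Delta_t-W_t\|$.
By \eqref{eq:alg1} and \eqref{eq:bias},
\[
w_{t+1}u_{t+1}\le(w_t-\gamma)u_t+\gamma\|\Delta_t\|+\varepsilon_{\rm opt}
\le w_tu_t+\|W_t\|+\varepsilon_{\rm opt}.
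\]
Summing over $t<T$ and using $w_T\ge T/H$ gives
\begin{equation}\label{eq:tele}
\|\Delta_T\|\le\frac{\|\Delta_0\|}{w_T}+\frac HT\sum_{t=1}^{T-1}\|W_t\|
+H\varepsilon_{\rm opt}+\|W_T\|.
\end{equation}
The vector $W_t$ is a sum of the martingale differences $Y_k-\bar Y_k$ with
deterministic weights. The sum $\nu_t$ of the squared weights is at most $1/w_t$,
because inductively
\[
\nu_{t+1}=(1-\beta_t)^2\nu_t+\beta_t^2\le(1-\beta_t)\beta_t+\beta_t^2=1/w_{t+1}.
\]
Since $\|Y_k\|\le1+\gamma C_M$, Hoeffding's lemma and the maximal inequality give
$\EB\|W_t\|\le C_N/(2\sqrt{w_t})$. Inserting this in \eqref{eq:tele} and using
$\sum_{t=1}^{T-1}w_t^{-1/2}\le2\sqrt{HT}$ proves the bound.

As $\|\Delta_0\|\le H\le C_N$, expected error $\varepsilon$ is reached with
$T=\OM(C_N^2H^3/\varepsilon^2)$ and
$T'=\widetilde\OM(D^2C_g^2H^2/\varepsilon^2)$. The algorithm draws $\OM(NTT')$
samples.
\end{proof}

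\section{Proofs of Section~\ref{sec:markov}}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
The envelope $E_k=K\sqrt{c_k}$ satisfies $E_0\ge100A$ and
$1\le E_k/E_{k+1}\le1+c_k/2\le3/2$. Call $k$ \emph{late} if $E_k\le2A$. For late
$k$, the choice of $K$ and the condition on $\omega_k$ give
\begin{equation}\label{eq:late}
c_k\le\frac{4A^2}{K^2}\le\frac{hd}{2500\,m\Lambda},\qquad
\frac{0.9\,c_k}{hd}\le\omega_k\le\frac{c_k}{hd},\qquad
\frac{\omega_kG}{E_k}\le\frac{2AG}{hdK^2}\le\frac h{10^4}.
\end{equation}

\emph{Step 1: a crossing makes one of two sums large.}
Consider a path that satisfies \eqref{eq:drift} but violates the conclusion. Let
$t\le T$ be the first time at which $|x_t(i)|>E_t$ for some $i$. For this $i$,
write $I_k=I_k(i)$ and $y_k=|x_k(i)|/E_k$. Let $j$ be the least index such that
$y_k>1-h/10$ for all $j\le k\le t$. Then $E_j\le A/0.9$, so $j\ge1$ and every
$k\ge j-1$ is late. For $k<t$ we have $y_k\le1$, so \eqref{eq:rec} and
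$v\le K/100$ give
\begin{equation}\label{eq:inc}
y_{k+1}-y_k\le\frac{c_k}2+\frac{|x_{k+1}(i)|-|x_k(i)|}{E_{k+1}}
\le0.56\,c_k+\frac{|x_k(i)+\omega_kI_kg_k|-|x_k(i)|}{E_{k+1}}.
\end{equation}
At $k=j-1$ the right side is at most $h/30$ by \eqref{eq:late}. Thus
$y_j\le1-h/15$, and hence $j<t$ and $y_t-y_j>h/15$.

Now let $j\le k<t$. Since $|x_k(i)|>0.9E_k>\omega_kG$, the last numerator in
\eqref{eq:inc} equals $\omega_kI_k\sgn(x_k(i))g_k$. When $I_k=1$, condition
\eqref{eq:drift}, together with $\|x_k\|\le E_k$ and $b\le hK/100$, gives
\[
\sgn(x_k(i))\,\EB[g_k\mid\FM_k]\le\big(-(1-\tfrac h{10})+(1-h)+\tfrac h{100}\big)E_k
=-0.89\,hE_k .
\]
Put $\zeta_k=\omega_k\sgn(x_k(i))(g_k-\EB[g_k\mid\FM_k])/E_{k+1}$. By the lower
bound on $\omega_k$ in \eqref{eq:late},
\[
y_{k+1}-y_k\le0.56\,c_k-0.8\,c_kI_k/d+I_k\zeta_k .
\]
Summing over $j\le k<t$ yields $h/15<Z_1+0.7Z_2$, where
\[
Z_1=\sum_{k=j}^{t-1}I_k\Big(\zeta_k-\frac{0.1\,c_k}d\Big),\qquad
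Z_2=\sum_{k=j}^{t-1}c_k\Big(0.8-\frac{I_k}d\Big).
\]
Therefore $\max\{Z_1,Z_2\}>h/30$.

\emph{Step 2: neither sum is likely to be large.}
Fix a deterministic triple $(i,j,t)$ with $1\le j<t\le T$ and $j$ late. Define
$Z_1$ and $Z_2$ on all paths by the formulas above, and put
$\theta=30\Lambda/h$. By the choice of $K$,
\[
\Big(\frac{\omega_kG}{E_{k+1}}\Big)^2\le\frac{9G^2c_k}{4h^2d^2K^2}\le\frac{0.2\,c_k}{\theta d}.
\]
As $I_k$ is $\FM_k$-measurable, Hoeffding's lemma gives
$\EB[e^{\theta I_k\zeta_k}\mid\FM_k]\le e^{0.1\theta I_kc_k/d}$. Hence
$\EB e^{\theta Z_1}\le1$.

Next, $m\theta Z_2=\sum_ku_k(0.8d-I_k)$, where $u_k=m\theta c_k/d\le1/5$ by
\eqref{eq:late}. For $k\ge m$, \eqref{eq:visit} and $1-e^{-u_k}\ge0.9u_k$ give
\[
\EB[e^{-u_kI_k}\mid\FM_{k-m}]\le1-0.9d(1-e^{-u_k})\le e^{-0.8du_k}.
\]
Split the sum into its $m$ residue classes modulo $m$. In each class, successive
conditioning removes every term except the first, which is at most $1/5$. The
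exponential of each class sum thus has mean at most $e^{1/5}<2$. Since
$\theta Z_2$ is the average of the $m$ class sums, convexity gives
$\EB e^{\theta Z_2}\le2$.

By Markov's inequality, $\PB(\max\{Z_1,Z_2\}>h/30)\le3e^{-\Lambda}$. There are at
most $NT^2/2$ triples, so the union of these events has probability at most
$\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Suppose that $\eta:=\eta_i^*(U)-\|U-V\|>\eta_i^*(V)$. Then $\eta\in\Theta$, and
$\eta-V(s')\le\eta_i^*(U)-U(s')$ for all $s'$. As $J'(\eta,V;s')$ is a
nonincreasing function of $\eta-V(s')$, we get
$J_i'(\eta,V)\ge J_i'(\eta_i^*(U),U)=0$. This contradicts
Assumption~\ref{as:curv}. Exchanging $U$ and $V$ gives the other inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Apply Lemma~\ref{lem:cross} to each row of the following table.
\[
\begin{array}{cc|ccccccc}
x_t&g_t&\omega_t&q&h&A&G&b&v\\\hline
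\eta_t-\eta^*(V_t)&J'(\eta_t(\xi_t),V_t;s_{t+1})/\kappa
&\kappa\alpha_t&2/3&1&D&C_g/\kappa&0&2BH/d\\
\Delta_t&Y_t-Q_t(\xi_t)&\beta_t&1&1-\gamma&2B&2B&LK_\eta^2/2&0
\end{array}
\]
The conditions on $\omega_t$ are \eqref{eq:steps}, and the two values of $K$ are
$K_\eta$ and $K_Q$. Discard the two exceptional events, whose total probability
is at most $\delta$.

In the first row, \eqref{eq:rec} holds because $\Pi_\Theta$ is nonexpansive and,
by Lemma~\ref{lem:lip},
\[
\|\eta^*(V_{t+1})-\eta^*(V_t)\|\le\|Q_{t+1}-Q_t\|\le2B\beta_t\le\frac{2BH}{d(t+1)}.
\]
Condition \eqref{eq:drift} is Assumption~\ref{as:curv}. Thus
$\|\eta_t-\eta^*(V_t)\|\le K_\eta(t+1)^{-1/3}$ for $t\le T$. By
\eqref{eq:smooth}, $e_i(\eta_t(i),V_t)\le\frac12LK_\eta^2(t+1)^{-1/2}$ for all
$i$ and $t\le T$.

In the second row, \eqref{eq:rec} is an equality, and \eqref{eq:drift} follows
from the last bound and \eqref{eq:bellman}. Thus
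$\|\Delta_t\|\le K_Q/\sqrt{t+1}$ for $t\le T$. Finally, for $\delta=1/(T+1)$, the
discarded events contribute at most $2B/(T+1)\le K_Q/\sqrt{T+1}$ to
$\EB\|\Delta_T\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Since $\eta_i^*(H\1)=\eta_i^*(0)+H$, we have $D\ge H$. Assumptions~\ref{as:dual}
and~\ref{as:curv} give $\kappa\le L$. Assumption~\ref{as:mix} at $t=0$ gives
$M\ge1-d\ge1/2$, so $m=\widetilde\OM(\tau)$.

The algorithm does not use $C_M$, and $\Phi_1$ increases with it, so we may take
the least admissible $C_M$. The identity
$J(\eta,V;s')=V(s')-e_i(\eta,V(s')\1)$ and \eqref{eq:smooth} then give
$B=C_M\le D+LD^2$. From
\[
\Phi_1\ge\frac{D^2\tau}d+\frac{D\tau}{\kappa d}+\frac{C_g^2}{\kappa^2d}+\frac{B^2H^2}{d^2}
\]
we read off $K_\eta^2=\widetilde\OM(\Phi_1)$ and
$L\Phi_1\ge(LD^2+D)\tau/d\ge B\tau/d$. Both terms of $K_Q$ are therefore
$\widetilde\OM(LH^{3/2}\Phi_1)$.
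\end{proof}

\end{document}
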